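\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\competa{\mathtt{BatchAll}}
\def\competb{\mathtt{BatchLim}}
\def\competq{\mathtt{BatchQuote}}
\def\mf{\mathtt{maxflow}}
\def\OPT{\mathrm{OPT}}
\def\epsi{\varepsilon}
\def\heps{\hat\varepsilon}
\def\cE{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The Delay Ratio $2/\epsi$ Is Optimal, up to an Additive Constant, for Advance Reservation without Path Switching in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Cohen, Fazlollahi and Starobinski showed that, with $1+\epsi$ times the link capacities, batching keeps the maximum delay of file transfers within a factor $2/\epsi$ of the off-line optimum. The optimum may switch paths during a transfer, whereas their algorithm never does. We prove that no on-line algorithm without path switching has a ratio below $2/\epsi-16$ on all directed networks. The bound holds for randomized algorithms that may use any number of parallel paths, pause a transfer and vary its rate, provided that the division among the paths is fixed when the transfer starts. It is proved on very large acyclic networks with unit capacities and equal file sizes. Since switching permits a ratio of $1/\epsi$, fixed routes cost a factor tending to two as $\epsi\to0$. We also show that, for $\epsi\le1$, the ratio $2/\epsi$ can be attained with fixed routes while announcing the starting and completion times of every request on arrival. This improves the earlier bound of $4/\epsi$ and is optimal up to the same additive constant.
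\end{abstract}

\section{Introduction}

An advance reservation system answers a request for a file transfer with a starting time, a set of paths, and a bandwidth on each path. Cohen, Fazlollahi and Starobinski~\cite{CFS07} showed that such a system can be throughput optimal if it routes requests in batches. Their algorithm $\competa$, given links that are faster by a factor $1+\epsi$, has a maximum delay of at most $2/\epsi$ times the off-line optimum. Their algorithm $\competb$ also announces each completion time on arrival, and has ratio $4/\epsi$.

The factor two in the first bound looks wasteful. A request waits about $1/\epsi$ while its batch is collected, and as long again while the batch is served. Indeed, an algorithm that continually reroutes all pending transfers achieves $1/\epsi$ (Remark~\ref{rem:switch}). Rerouting, however, means tearing down and setting up circuits in the middle of a transfer, which the batching algorithms never do. The question is whether the factor two can be removed without it.

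Our main contribution is to show that it cannot. Call an algorithm \emph{fixed-route} if it decides how to divide a file among paths no later than the start of the transfer. We prove that, over directed networks, every fixed-route on-line algorithm has competitive ratio at least $2/\epsi-16$, even if it is randomized, pauses transfers and varies their rates. Thus $\competa$ is within an additive constant of the best algorithm in a class that is considerably larger than its own.

Next, we show that the second factor of two, from $2/\epsi$ to $4/\epsi$, can be removed. For $\epsi\le1$, a simple variant of batching announces both the starting and the completion time on arrival, uses fixed paths at constant rates, and has ratio $2/\epsi$. Together, the two results determine how far both delay bounds of~\cite{CFS07} can be improved without path switching.

As in~\cite{CFS07}, the off-line benchmark may switch paths, and our construction uses this freedom. The networks are very large and depend on $\epsi$. The lower bound concerns operation near capacity: it exceeds $1/\epsi$ for $\epsi<1/16$, and we have not optimized the constant $16$.

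Section~\ref{sec:related} reviews related work. Section~\ref{sec:model} gives the model and the upper bounds, and states the lower bound. Section~\ref{sec:network} constructs the network, Section~\ref{sec:delay} analyzes it, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The closest work is~\cite{CFS07}, later published in extended form~\cite{CFS11}. It proves the two upper bounds above, and its negative results on throughput concern greedy and shortest-path routing. Batching is a classical device for on-line makespan minimization~\cite{SWW95}. Anand et al.~\cite{ABFGK} obtain the ratio $2/\epsi$ for maximum flow time on unrelated machines with speed $1+\epsi$, and show that without extra speed the ratio grows linearly with the number of machines.

Jahanjou, Rajaraman and Stalfa~\cite{JRS20} apply batching to flows on a switch. Pa, Rajaraman and Stalfa~\cite{PRS21} prove a linear lower bound without augmentation, and achieve ratio $1/\epsi$ for splittable flows by proportional allocation. In their model each request uses prescribed resources, so there are no routes to choose. Their algorithm extends to our setting if path switching is allowed. Consequently, no lower bound that also applies to switching algorithms can exceed $1/\epsi$. We know of no earlier lower bound with a larger leading constant for the present problem.

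Path switching is analogous to job migration, whose benefit has recently been studied on identical machines~\cite{MZ26} and for throughput on unrelated machines~\cite{KK26}. Those works do not address the maximum delay in a network.

Two ingredients of our construction are borrowed. Hiding which of many symmetric alternatives will be needed later is standard in on-line load balancing~\cite{ANR95}. Replacing a system of constraints by a random one with no short cycles goes back to Erd\H{o}s~\cite{Erdos59}, and our use of it resembles the sparse incomparability lemma of Ne\v{s}et\v{r}il and R\"odl~\cite{NR89}. We prove the version that we need.

\section{Fixed-Route Algorithms and their Limitations}
\label{sec:model}

\subsection{Network Model}

The network is a directed graph $G(V,E)$ with link capacities. A request consists of a source, a destination and a file size, and becomes known at its arrival time. A schedule gives each request a time-dependent flow from its source to its destination, which is zero before the arrival and delivers the whole file. At all times the flows together must respect the capacities. The \emph{delay} of a request runs from its arrival to its completion, and $\OPT$ is the smallest maximum delay of any schedule.

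An on-line algorithm knows the network and may use $1+\epsi$ times every capacity. It has \emph{ratio} $c$ if its expected maximum delay is at most $c\cdot\OPT$ on every finite request sequence. It is \emph{fixed-route} if it treats each request as follows. At some moment, called the \emph{start}, it chooses a probability distribution $\phi$ over the paths from the source to the destination. From then on it may send at any total rate, which it can change or set to zero at will, but path $P$ always carries the fraction $\phi_P$ of that rate. Both $\competa$ and $\competb$ are fixed-route.

Following~\cite{CFS07}, let $\mf(G,L)$ be the shortest time in which a constant multicommodity flow can deliver all the files of a list $L$ using the original capacities. It is computable by linear programming. The following observation is from~\cite{CFS07}.

\begin{lemma}
\label{lem:avg}
If the requests of $L$ arrive within an interval of length $t$, then $\mf(G,L)\le t+\OPT$.
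\end{lemma}
\begin{IEEEproof}
An optimal schedule serves them within an interval of length $t+\OPT$. Average their flows over this interval.
\end{IEEEproof}

\subsection{Algorithms}

The algorithm $\competq$ keeps its most recent batch $L$, the time $t_0$ at which that batch was opened, and an estimate $\Phi$ of $\OPT$. The batch is assigned the interval $[t_0+\Phi/\epsi,\;t_0+2\Phi/\epsi]$. A request $l$ arriving at time $t$ is handled as follows.
\begin{enumerate}
\item If $t<t_0+\Phi/\epsi$ and $\mf(G,L\cup l)\le(1+\epsi)\Phi/\epsi$, add $l$ to $L$.
\item Otherwise, open a new batch containing $l$ at time $t$, with the estimate
\[
\Phi'=\max\{\Phi,\ \mf(G,l),\ \mf(G,L\cup l)-(t-t_0)\}.
\]
\item Announce the interval of the batch containing $l$.
\end{enumerate}
The first request opens a batch with estimate $\mf(G,l)$. When the interval of a batch begins, a constant multicommodity flow is set up that delivers its files in exactly that interval.

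\begin{theorem}
\label{thm:quote}
For $0<\epsi\le1$, $\competq$ respects the augmented capacities, meets all announced times, and has ratio $2/\epsi$.
\end{theorem}
\begin{IEEEproof}
Every batch satisfies $\mf(G,L)\le(1+\epsi)\Phi/\epsi$, so it fits in its interval. By Lemma~\ref{lem:avg}, every estimate is at most $\OPT$, so every delay is at most $2\,\OPT/\epsi$.

It remains to show that the intervals do not overlap, that is, $t+\Phi'/\epsi\ge t_0+2\Phi/\epsi$ in step~2. This is clear if $t\ge t_0+\Phi/\epsi$. Otherwise $l$ did not fit, so $\Phi'-\Phi>\Phi/\epsi-(t-t_0)$. Since $\epsi\le1$,
\[
t+\Phi'/\epsi\ \ge\ t+\Phi/\epsi+(\Phi'-\Phi)\ >\ t_0+2\Phi/\epsi .
\]
\end{IEEEproof}

\begin{remark}
\label{rem:switch}
With path switching, the proportional allocation rule of~\cite{PRS21} and its analysis carry over. At every moment, run a maximum concurrent flow for the pending requests, using their original sizes as demands. Let $D=\OPT/\epsi$. As long as no request has waited more than $D$, Lemma~\ref{lem:avg} shows that each pending request receives at least the fraction $(1+\epsi)/(D+\OPT)=1/D$ of its file per unit time. Hence none ever waits more than $D$, and the ratio is $1/\epsi$.
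\end{remark}

\subsection{The Lower Bound}

\begin{theorem}
\label{thm:main}
Let $\epsi>0$, $0<c<2/\epsi-16$ and $\xi>0$. There exist a directed acyclic network with unit capacities and a distribution over finite request sequences with equal file sizes, such that every fixed-route on-line algorithm, deterministic or randomized, has maximum delay greater than $c\cdot\OPT$ with probability at least $1-\xi$.
\end{theorem}

\begin{corollary}
For $0<\epsi\le1$, the best ratio that fixed-route algorithms can guarantee on all directed networks lies between $2/\epsi-16$ and $2/\epsi$. The same holds if they must also use constant rates and announce starting and completion times on arrival.
\end{corollary}

The proof rests on the following idea. Normalize $\OPT$ to about $1$, and suppose that all delays are at most $D$. The requests can be served according to many mutually incompatible \emph{plans}, and the correct plan is revealed gradually. Each time the algorithm moves to a newer plan it wastes one unit of network time. It can afford this only once per $1/\epsi$ time units, so it must postpone starts for about that long. If $D$ is well below $2/\epsi$, the oldest requests of such a group must then finish before the group as a whole can be served. But requests with nearby arrival times are tied together, and serving them at different times wastes further capacity. The main task is to show that one unit of waste cannot pay for both purposes.

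\section{Constructing the Network}
\label{sec:network}

\subsection{Plans, Cells and Lanes}

Fix positive integers $n,T,J,B$, let $N=nT$, and write $[B]=\{1,\dots,B\}$. \emph{Step} $i$ is the time interval $[i/n,(i+1)/n)$. We use the following objects.
\begin{itemize}
\item A \emph{plan} is a string $z=(z_0,\dots,z_{N-1})\in[B]^N$. A \emph{slot} is an integer $u$ with $0\le u<N+n$. A \emph{cell} is a pair $(z,u)$.
\item For $0\le i<N$, an \emph{$i$-selector} is a function from plans to $\{i,\dots,i+n\}$.
\item A \emph{class} of step $i$ consists of a string $v\in[B]^{i+1}$ and $i$-selectors $\tau_1,\dots,\tau_J$. It has a \emph{lane} $(z,j)$ for each plan $z$ beginning with $v$ and each $j\in[J]$. This lane lies in the cell $(z,\tau_j(z))$.
\end{itemize}
Lanes of different classes are distinct. Let $p$ be the total number of lanes.

We want the lanes to be the only paths available to a class, with lanes in one cell disjoint and lanes in different cells in conflict. Simply letting them share links would create unintended paths. We avoid this by using many copies of each class.

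\begin{lemma}
\label{lem:net}
For every $\beta\in(0,1)$ there exist an integer $\kappa$ and a directed acyclic network with unit capacities, containing a source and a destination for each of $\kappa$ copies of each class, and a path $P^a$ for each lane $P$ and each $a\in[\kappa]$, such that:
\begin{enumerate}
\item[(a)] The paths from the source to the destination of copy $a$ of a class are exactly the $P^a$, where $P$ is a lane of that class.
\item[(b)] Distinct paths whose lanes lie in the same cell share no link.
\item[(c)] Let $Q$ be a nonempty set of lanes in distinct cells, and let $X_P\subseteq[\kappa]$ satisfy $|X_P|\ge\beta\kappa$ for $P\in Q$. Then there are $a_P\in X_P$ such that all the paths $P^{a_P}$, $P\in Q$, share a link.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\Delta=\lceil16p(2/\beta)^{p+1}\rceil$. For each set $Q$ as in (c), create $\Delta$ \emph{layers}, and order all the layers arbitrarily. Their number $\Lambda$ does not depend on $\kappa$. A layer of $Q$ consists of $\kappa$ \emph{gates}. For each such layer choose independent uniform permutations $\pi_P$ of $[\kappa]$, $P\in Q$, and assign its $i$th gate to the paths $P^{\pi_P(i)}$.

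Fix $Q$ and the sets $X_P$. Call a gate of a layer of $Q$ a \emph{hit} if $\pi_P(i)\in X_P$ for all $P\in Q$. Reveal the first $\lceil\beta\kappa/2\rceil$ gates of each of these layers one at a time. Each is a hit with conditional probability at least $(\beta/2)^p$. So the number of hits dominates a binomial variable with mean at least $16p\kappa$. By the Chernoff bound, it is below $8p\kappa$ with probability at most $\exp(-2p\kappa)$. There are at most $4^{p\kappa}$ choices of $Q$ and the $X_P$. Hence, with probability tending to $1$ as $\kappa\to\infty$, every choice has at least $8p\kappa$ hits.

Form a bipartite multigraph $H$ on the gates and the copies, with one edge for each assignment of a gate to a path of a copy. A double edge counts as a cycle with one gate. A cycle with $k\le\Lambda$ gates is specified by its gates and two distinct lanes at each, and requires $k$ equalities among $2k$ different permutation entries. The expected number of such cycles is therefore at most $(\Lambda\kappa p^2/(\kappa-2\Lambda))^k$, which stays bounded as $\kappa\to\infty$. For large $\kappa$ we can thus fix an outcome with the above number of hits and with at most $\kappa$ cycles having $\Lambda$ or fewer gates. Delete one gate from each of these cycles. Every choice of $Q$ and the $X_P$ still has a hit.

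Make each remaining gate a link, and give each copy its own source and destination. The path $P^a$ leaves its source, crosses its gates in layer order, and enters its destination. Consecutive elements are joined by private \emph{connectors} of two links each. The network is acyclic, and (b) and (c) hold.

For (a), take any path from the source of a copy $A$ to its destination. It crosses at most $\Lambda$ gates, and its first and last connectors belong to $A$. Suppose that it leaves the path $P^a$ on which it began, first doing so at gate $\gamma$. If the next connector belongs to $A$, then $H$ has a double edge. Otherwise it uses connectors of other copies until it returns to a connector of $A$ at a later gate $\gamma'$. This gives a walk in $H$ from $\gamma$ to $\gamma'$ that avoids $A$, and both gates are adjacent to $A$. In either case $H$ has a cycle with at most $\Lambda$ gates, a contradiction.
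\end{IEEEproof}

\subsection{The Requests}

Draw a plan $z^*$ uniformly at random. At time $i/n$, for $0\le i<N$, every copy of every class of step $i$ with $v=(z^*_0,\dots,z^*_i)$ issues a request of size $J/n$.

\begin{lemma}
\label{lem:opt}
For every $z^*$, $\OPT\le1+1/n$.
\end{lemma}
\begin{IEEEproof}
During step $u$, send at rate $1$ on every path whose lane lies in the cell $(z^*,u)$. These paths are disjoint and belong to requests that have arrived. A request of step $i$ has exactly $J$ paths of plan $z^*$, in slots $i,\dots,i+n$, so it is completed by time $(i+n+1)/n$.
\end{IEEEproof}

\subsection{Load Profiles}

We now summarize the behavior of an algorithm by one function per cell. Fix $\delta\in(0,1)$ and a positive multiple $D$ of $1/n$, and put
\[
1+\heps=\frac{1+\epsi}{1-\delta},\qquad W=n(1+\heps)(T+D),\qquad \beta=\frac1{2pn(T+D)} .
\]
We use the network of Lemma~\ref{lem:net} for this $\beta$. All functions below are defined on the time interval $[0,T+D)$. We write $|f|=\int f$, $f(Z)=\int_Zf$ and $x_+=\max(x,0)$. A \emph{density} is a function $g\ge0$ with $|g|=1$.

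For a plan $z$, let $q(z)=i/n$, where $i\ge-1$ is the largest index such that $z$ and $z^*$ agree in positions $0,\dots,i$. A \emph{profile} is a family of functions $\nu_{z,u}\ge0$, one for each cell, with the following properties.
\begin{enumerate}
\item[(P1)] $\sum_{z,u}\nu_{z,u}(t)\le n(1+\heps)$ for all $t$. In particular, the total integral is at most $W$.
\item[(P2)] For every $i<N$ and all $i$-selectors $\tau_1,\dots,\tau_J$, there are a density $g$ and numbers $A_j\ge0$ with sum $J$ such that $A_jg\le\sum_z\nu_{z,\tau_j(z)}$ for every $j$.
\item[(P3)] For every $i<N$ there are a time $\sigma_i\in[i/n,\,i/n+D]$ and a density $g_i$ supported in $[\sigma_i,\,i/n+D]$ such that $g_i\le\sum_{z:\,i/n\le q(z)\le\sigma_i}\nu_{z,i}$.
\item[(P4)] $\sum_{z,u}\int_{t<q(z)}\nu_{z,u}(t)\,dt\le1$.
\end{enumerate}
Property (P2) says that all paths of a request share one rate function. Property (P3) says that a request can use only what is known about $z^*$ at its start. Property (P4) says that the algorithm gains little by guessing.

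\begin{lemma}
\label{lem:profile}
For every fixed-route on-line algorithm, the probability that its maximum delay is at most $D$ and yet no profile exists is at most $(2N/\delta+W)/B$.
\end{lemma}
\begin{IEEEproof}
Fix the random bits of the algorithm. Replace the rate on each path by its average over each step, which preserves the capacity constraints and the proportions $\phi$. Let $x_P(t)$ be the $\lceil\beta\kappa\rceil$th largest of the rates on $P^1,\dots,P^\kappa$ at time $t$. Define
\[
\nu_{z,u}(t)=\frac n{1-\delta}\,\max\{x_P(t): P\text{ lies in the cell }(z,u)\},
\]
with value $0$ for an empty cell. Given $t$, take a maximizing lane $P$ from each nonempty cell, and let $X_P$ be the set of copies with rate at least $x_P(t)$ on it. Lemma~\ref{lem:net}(c) gives a link with load at least $\sum_Px_P(t)$. This proves (P1).

During step $\theta$, the values of $\nu$ depend only on $z^*_0,\dots,z^*_\theta$. Given these symbols, each plan has $q(z)>\theta/n$ with probability at most $1/B$. So the left side of (P4) has expectation at most $W/B$, and (P4) fails with probability at most $W/B$.

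The \emph{marker} class of step $i$ is the requested class whose selectors are all identically $i$. Call a copy of it \emph{lucky} if it starts in some step $\theta$ and puts weight more than $\delta$ on lanes with $q(z)>\theta/n$. Whether it starts in step $\theta$, and with which weights, depends only on $z^*_0,\dots,z^*_\theta$. By Markov's inequality, each copy is lucky with probability at most $1/(\delta B)$. Thus, except with probability $2N/(\delta B)$, fewer than half of the copies of each marker class are lucky.

Assume that neither failure occurs and that all delays are at most $D$. Call copy $a$ of a class \emph{typical} if the rate on $P^a$ never exceeds $x_P$, for any lane $P$ of the class. Each lane and step disqualifies fewer than $\beta\kappa$ copies, so more than half of the copies are typical. Take a typical copy of a requested class, and write its total rate as $(J/n)g$ for a density $g$. By Lemma~\ref{lem:net}(a), its distribution $\phi$ is supported on its lanes, and
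\begin{equation}
\label{eq:typical}
J\phi_{(z,j)}\,g\ \le\ (1-\delta)\,\nu_{z,\tau_j(z)} .
\end{equation}
Summing over $z$ proves (P2), with $A_j=J\sum_z\phi_{(z,j)}$.

For (P3), take a typical copy of the marker class that is not lucky, and let $\sigma_i$ be the beginning of the step in which it starts. All its lanes have $q(z)\ge i/n$, and those with $q(z)\le\sigma_i$ have total weight at least $1-\delta$. Sum (\ref{eq:typical}) over these lanes and divide by $J(1-\delta)$.
\end{IEEEproof}

\section{Bounding the Delay}
\label{sec:delay}

Throughout this section we fix a profile and assume that $J\ge6TW^2$. For a set $O$ of plans, with complement $\bar O$, let $\nu_u^O=\sum_{z\in O}\nu_{z,u}$. Let $\nu_u=\nu_u^O+\nu_u^{\bar O}$. The \emph{excess} of slot $u$ is $e_u=|\nu_u|-1$. It measures the capacity that the algorithm spends on this slot beyond what the off-line schedule spends.

\subsection{Neighboring Slots}

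The next lemma shows that two nearby slots must be served at nearly the same times, unless there is excess to spare.

\begin{lemma}
\label{lem:tie}
Let $u<N$ and $u<u'\le u+n$, and let $O$ be a set of plans. Put
\begin{align*}
m&=\min(|\nu_u^O|,|\nu_{u'}^O|)+\min(|\nu_u^{\bar O}|,|\nu_{u'}^{\bar O}|),\\
M&=\max(|\nu_u|,|\nu_{u'}|),\qquad y=|\min(\nu_u,\nu_{u'})| .
\end{align*}
Then $m\ge1$ and
\begin{equation}
\label{eq:tie}
1-y\ \le\ (m-1)(M-1)+1/T\ \le\ e_ue_{u'}+1/T .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use three $u$-selectors. The first two are the constants $u$ and $u'$. The third sends $O$ to the slot attaining the first minimum in $m$, and $\bar O$ to the slot attaining the second. The corresponding sums in (P2) are $\nu_u$, $\nu_{u'}$, and a function $w$ with $|w|=m$. Applying (P2) to $J$ copies of the third selector gives $m\ge1$.

Let $Z=\{t:\nu_u(t)\le\nu_{u'}(t)\}$, with complement $\bar Z$, so that $y=\nu_u(Z)+\nu_{u'}(\bar Z)$. Let $\alpha_1,\alpha_2,\alpha_3$ be the three nonnegative numbers
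\[
w(Z),\qquad w(\bar Z),\qquad M-y,
\]
divided by their sum $m+M-y\le2M$. Apply (P2) with $J_i\le J\alpha_i+1$ copies of the $i$th selector, where $J_1+J_2+J_3=J$. Let $x_i$ be the largest $A_j$ among these copies, or $0$ if $J_i=0$. Then $x_1g\le\nu_u$, $x_2g\le\nu_{u'}$ and $x_3g\le w$. In particular $x_i\le M$, and so $1\le\sum_i\alpha_ix_i+3M/J$. Therefore
\begin{equation}
\label{eq:need}
m+M-y\ \le\ x_1w(Z)+x_2w(\bar Z)+x_3(M-y)+6M^2/J .
\end{equation}
Write $w=x_3g+w'$, where $w'\ge0$ and $|w'|=m-x_3$. Since $x_1g(Z)+x_2g(\bar Z)\le y$,
\[
x_1w(Z)+x_2w(\bar Z)\ \le\ x_3y+(m-x_3)M .
\]
As $M\le W$, the right side of (\ref{eq:need}) is at most $mM+1/T$. Rearranging gives the first inequality in (\ref{eq:tie}). The second follows from $m-1\le\min(e_u,e_{u'})$.
\end{IEEEproof}

Since $m\ge1$, every excess is nonnegative. By (P1),
\[
\sum_ue_u\le W-N=n\cE,\qquad\text{where }\ \cE=\heps(T+D)+D .
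\]
Hence we may fix $\rho\in\{0,\dots,n-1\}$ such that the slots $u_r=\rho+nr$, $0\le r<T$, have total excess at most $\cE$. Let $\Gamma=\sum_rg_{u_r}$ be the sum of their densities from (P3). We show next that these slots are served at a nearly steady rate.

\begin{lemma}
\label{lem:steady}
$|(1-\Gamma)_+|\le3\cE+1$.
\end{lemma}
\begin{IEEEproof}
Let $u=u_r$ and $u<u'<u+n$. By (\ref{eq:tie}) and $y\ge0$,
\[
1-y\le\min(1,e_ue_{u'})+1/T\le(e_u+e_{u'})/2+1/T .
\]
So $|(\nu_u-\nu_{u'})_+|=1+e_u-y\le(3e_u+e_{u'})/2+1/T$, and this bound is trivially valid for $u'=u$ too. Now $g_u\le\nu_{u'}+(\nu_u-\nu_{u'})_+$. Average over the $n$ values $u\le u'<u+n$, sum over $r$, and use (P1). We find that $\Gamma$ is at most $1+\heps$ plus a nonnegative function with integral at most $3\cE/2+\cE/2+1$. Thus $|(\Gamma-1)_+|\le\heps(T+D)+2\cE+1$. Finally, $|\Gamma|=T$ and the time interval has length $T+D$, so $|(1-\Gamma)_+|=|(\Gamma-1)_+|+D$.
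\end{IEEEproof}

\subsection{Blocks}

From now on only the slots $u_r$ matter. We index them by $r$, writing $\nu_r,e_r,g_r,\sigma_r$, and we subtract $\rho/n$ from all times, including the values $q(z)$. Then $g_r$ is supported in $[\sigma_r,r+D]$, with $\sigma_r\ge r$. Lemma~\ref{lem:tie} applies to each pair $r,r+1$, and we denote its quantities by $m_r$ and $y_r$.

Call an integer $h\in[0,T-3]$ \emph{good} if $e_h+e_{h+2}\le1$, and \emph{bad} otherwise. At most $2\cE$ integers are bad. Set $a_0=0$. Given $a_k$, let
\[
S_k=\min_{r\ge a_k}\sigma_r,\qquad L_k=S_k-a_k\in[0,D],\qquad \ell_k=L_k/D .
\]
Thus $L_k$ is the time for which all starts from $a_k$ onward are postponed. If there is a good integer greater than $S_k$, let $h_k$ be the least one and set $a_{k+1}=h_k+2$. Otherwise stop and put $K=k$.

Each difference $a_{k+1}-S_k$, as well as $T-S_K$, is at most $3$ plus the number of bad integers skipped there. Since $L_K\le D$,
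\begin{equation}
\label{eq:length}
\sum_{k<K}L_k\ \ge\ T-D-3(K+1)-2\cE .
\end{equation}

Block $k$ runs from $a_k$ to $a_{k+1}$. Consecutive blocks share a slot, whose excess we divide between them. Let $O_k=\{z:q(z)\le S_k\}$, and define
\[
\lambda_k=\int_{t<S_k}\nu_{a_k},\qquad \omega_k=\int_{t<S_k}\nu_{a_k}^{\bar O_k} .
\]
The density $g_{a_k}\le\nu_{a_k}$ vanishes before $S_k$, so $\lambda_k\le e_{a_k}$. By (P4), $\sum_k\omega_k\le1$. The \emph{cost} of block $k<K$ is
\[
C_k=\sum_{r=a_k}^{a_{k+1}-1}e_r-\lambda_k+\omega_k+\lambda_{k+1}.
\]
The terms $\lambda_k$ telescope, and so
\begin{equation}
\label{eq:budget}
\sum_{k<K}C_k\le\cE+1 .
\end{equation}

In the next two lemmas we fix $k<K$ and write $a=a_k$, $h=h_k$, $b=a_{k+1}=h+2$ and $O=O_k$. The quantities $m_r$ refer to this $O$. Put
\[
F=\sum_{r=a}^he_r-\lambda_k+\omega_k,\qquad
\eta=\sum_{r=a+1}^{h-1}(m_r-1),\qquad
\Pi=\max(1,e_{a+1},\dots,e_h).
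\]
Then $C_k=F+e_{h+1}+\lambda_{k+1}$ and $F\ge\sum_{r=a+1}^he_r$. We use the following fact about nonnegative numbers $f_1,\dots,f_d$:
\begin{equation}
\label{eq:peak}
\sum_{i=1}^df_i\ \ge\ \max_if_i+\sum_{i=1}^{d-1}\min(f_i,f_{i+1}).
\end{equation}
To see it, bound each minimum by the member of its pair that is farther from a fixed maximizing index.

The first lemma accounts for the change of plan within a block.

\begin{lemma}
\label{lem:plan}
$F\ge\eta+\Pi$. In particular, $C_k\ge1$.
\end{lemma}
\begin{IEEEproof}
Since $m_r-1\le\min(e_r,e_{r+1})$, applying (\ref{eq:peak}) to $e_{a+1},\dots,e_h$ gives $F\ge\eta+\max(e_{a+1},\dots,e_h)$. It remains to show that $F\ge\eta+1$.

Choose $r^*\ge a$ with $\sigma_{r^*}=S_k$. Then $r^*\le S_k<h$. By (P3), $g_{r^*}\le\nu_{r^*}^O$ and $g_h\le\nu_h^{\bar O}$. Let $a'=\min(r^*,a+1)$. Apply (\ref{eq:peak}) separately to $|\nu_r^O|$ and $|\nu_r^{\bar O}|$ for $a'\le r\le h$, and add:
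\[
\sum_{r=a'}^h|\nu_r|\ \ge\ |\nu_{r^*}^O|+1+\sum_{r=a'}^{h-1}m_r .
\]
Hence $\sum_{r=a'}^he_r\ge|\nu_{r^*}^O|+\eta$. If $r^*>a$, we are done, because $|\nu_{r^*}^O|\ge1$. If $r^*=a$, then $\nu_a^O$ has integral at least $1$ from time $S_k$ on, and integral $\lambda_k-\omega_k$ before it. Again $F\ge\eta+1$.
\end{IEEEproof}

The second lemma shows that long postponements cost more. Let $U_k$ be the open interval $(b+D-L_k,\;S_{k+1})$, which is nonempty exactly when $\ell_k+\ell_{k+1}>1$. During $U_k$ the first slots of the block are past their deadlines, and the slots from $b$ onward have not started. Since $U_k\subseteq(a_k+D+2,\;a_{k+1}+D)$, these intervals are disjoint.

\begin{lemma}
\label{lem:block}
\[
C_k\ \ge\ 1+\ell_{k+1}^2-(1-\ell_k)^2-\frac2D\int_{U_k}(1-\Gamma)_+-\frac{b-a}T .
\]
\end{lemma}
\begin{IEEEproof}
If $U_k$ is empty, the right side is at most $1$, and Lemma~\ref{lem:plan} applies. The right side is always at most $2$. So we may assume that $U_k$ is nonempty and that $F\le2$. Then $\eta\le1$, and
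\[
\Pi\eta\ \le\ \eta+\Pi-1\ \le\ F-1 .
\]
For $a<r<h$, (\ref{eq:tie}) gives $1-y_r\le(m_r-1)\Pi+1/T$. For the last two pairs it gives a total of at most $e_{h+1}(e_h+e_{h+2})+2/T\le e_{h+1}+2/T$, because $h$ is good. Therefore
\[
\sum_{r=a+1}^{b-1}(1-y_r)\ \le\ F-1+e_{h+1}+\frac{b-a}T .
\]
Let $R(t)=\max_{a<r\le b}\nu_r(t)$. Applying (\ref{eq:peak}) at every time and integrating,
\[
|R|\ \le\ 1+\sum_{r=a+1}^be_r+\sum_{r=a+1}^{b-1}(1-y_r)\ \le\ 2F+2e_{h+1}+e_b+\frac{b-a}T .
\]
Before $U_k$, the function $R\ge g_{a+1}$ has integral at least $1$. After $U_k$, the function $R\ge\nu_b$ has integral at least $1+e_b-\lambda_{k+1}$. Subtracting these two amounts,
\begin{equation}
\label{eq:upper}
\int_{U_k}R\ \le\ 2(C_k-1)+\frac{b-a}T .
\end{equation}

Now let $t\in U_k$ and put $x=b+D-t$, which ranges over $(D-L_{k+1},L_k)\subseteq(0,D)$. If $g_r(t)>0$, then $r<b$ because $t<S_{k+1}$, and $r\ge t-D>a$. At most $x$ integers satisfy $t-D\le r\le b-1$, so $\Gamma(t)\le xR(t)$. Using $1/x\ge(4/D)(1-x/D)$,
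\[
R(t)\ \ge\ \frac{\min(\Gamma(t),1)}x\ \ge\ \frac4D\Bigl(1-\frac xD\Bigr)-\frac4D\bigl(1-\Gamma(t)\bigr)_+ .
\]
The first term on the right integrates over $U_k$ to $2\bigl(\ell_{k+1}^2-(1-\ell_k)^2\bigr)$. Comparing with (\ref{eq:upper}) proves the lemma.
\end{IEEEproof}

\subsection{Completing the Proof}

\begin{lemma}
\label{lem:final}
If $J\ge6TW^2$ and a profile exists, then
\begin{equation}
\label{eq:final}
D(\cE+3)/2\ \ge\ T-8\cE-D-7 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $1+\ell_{k+1}^2-(1-\ell_k)^2=2\ell_k+\ell_{k+1}^2-\ell_k^2$, and the squares telescope to at least $-1$. Sum Lemma~\ref{lem:block} over $k<K$, using (\ref{eq:budget}) and Lemma~\ref{lem:steady}:
\[
\cE+1\ \ge\ \frac2D\Bigl(\sum_{k<K}L_k-3\cE-1\Bigr)-2 .
\]
Lemma~\ref{lem:plan} and (\ref{eq:budget}) give $K\le\cE+1$. So (\ref{eq:length}) gives $\sum_{k<K}L_k\ge T-D-5\cE-6$, and (\ref{eq:final}) follows.
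\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose $\delta$ so small that $c<2/\heps-16$. Then choose $n$ and a multiple $D$ of $1/n$ with
\[
c\,(1+1/n)\ \le\ D\ <\ 2/\heps-16 .
\]
As $T\to\infty$ we have $\cE/T\to\heps$. The two sides of (\ref{eq:final}), divided by $T$, thus tend to $D\heps/2$ and $1-8\heps$, and the first limit is strictly smaller. Fix $T$ for which (\ref{eq:final}) fails. Then fix $J\ge6TW^2$ and $B\ge(2N/\delta+W)/\xi$, noting that $N$ and $W$ depend on neither $J$ nor $B$. These choices determine $p$, $\beta$ and the network.

By Lemma~\ref{lem:final}, no profile exists for any $z^*$. By Lemma~\ref{lem:profile}, every fixed-route on-line algorithm therefore has maximum delay greater than $D$ with probability at least $1-\xi$. By Lemma~\ref{lem:opt}, $D\ge c\cdot\OPT$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

Over directed networks, and against an optimum that may switch paths, the ratio $2/\epsi$ of $\competa$ cannot be improved by more than $16$ without path switching. Randomization, preemption, variable rates and unlimited path dispersion do not change this. For $\epsi\le1$, the ratio $4/\epsi$ of $\competb$ can be reduced to $2/\epsi$, so announcing completion times costs at most an additive constant.

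Our argument does not decide whether the constant $16$ can be removed. It also does not cover undirected or full-duplex networks, or networks of moderate size, where a fixed-route algorithm might do better than batching.

\end{document}
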